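# A SHORT PROOF OF OPTIMAL SAMPLE SIZE IN PREDICTION-POWERED TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A test that combines inexpensive reports with random expert audits must often be tuned before the accuracy of the reports is known. The main theorem of *Paying for Better Data in Prediction-Powered Testing* shows that tuning to the least accurate procedure gives validity under arbitrary reporting, uniform power, and the optimal leading sample size and cost. We give a short, self-contained proof of the full theorem. Reversing every report cannot increase expected log evidence at the design point. Since this expectation is affine in the error rate, improving the reports cannot decrease it. This comparison replaces the original analysis of the optimal factor and its dependence on accuracy. It also strengthens the evidence bound and extends to asymmetric errors.

## 1 INTRODUCTION

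Suppose a laboratory hires a review service to decide, question by question, whether a new language model beats an old one. Experts check a random fraction of the verdicts, and the service is rewarded when they agree. The laboratory knows only an interval for the service's error rate. It therefore builds its test for the largest error rate and the smallest improvement worth detecting.

This choice needs justification. Better reports carry more information, but the test will continue to score them as if they were noisy. Anonymous (2026, Theorem 5.1) proves that the fixed score nevertheless gains evidence at least as quickly throughout the range, and deduces the optimal leading sample size and cost. That proof writes the score as a prediction-powered bet, orders its fitted predictions, and differentiates an information projection with respect to the error rate.

We obtain the same conclusion by looking outside the range. The expected score is affine in the error rate, so one comparison determines the sign of its slope. We compare the design error $\overline\eta$ with $1-\overline\eta$, the error of a service that reverses every verdict. Validity under arbitrary reporting forces the reversed verdicts to score no better. The expected score is also affine in the win rate, and validity makes it nonpositive at the null boundary. Each comparison is one use of $\log z\le z-1$.

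Appendix A contains the resulting proof, starting from the existence of the score. Its only outside ingredients are positivity of Kullback–Leibler divergence, the inequalities of Markov and Hölder, and Hoeffding's lemma.

## 2 Related Work

Audit correction comes from missing-data estimation (Robins et al., 1994) and underlies prediction-powered inference and e-values (Angelopoulos et al., 2023; Csillag et al., 2025). The contract model, the test, and the theorem studied here are due to Anonymous (2026), whose proof is the only earlier one we know. That proof already uses the fact that flipping reports preserves the null, in order to compare optimal divergences at different accuracies. We apply a deterministic flip to one fixed score.

Likelihood ratios against a reverse information projection are valid and log-optimal (Li, 1999; Grünwald et al., 2024; Larsson et al., 2025). Our validity proof is the usual first-order argument, and our reversal inequality is an instance of the numeraire property of Larsson et al. (2025). For convex hypothesis classes, the closest pair also gives a uniform evidence bound (Brandão et al., 2020). Abbe and Zheng (2008) study the analogous property for nonconvex families of channels. The alternative here is generally nonconvex, and passing to its convex hull would still leave the closest pair to be identified. Reversal and linear extrapolation give the bound directly.

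The passage from expected evidence to sample size is standard. We use the Chernoff bound for power and the Hölder, or Rényi, bound for the converse. Vera-Sigüenza and Esposito (2026) give composite versions and also use Hoeffding's lemma to control the moments. We include the short calculation and claim no novelty for it.

## 3 Problem Formulation

We use the model of Anonymous (2026), in which a principal buys reports from a provider.

### 3.1 Reports, Audits, and Contracts

Items have independent gold labels $Y_i\sim\mathrm{Bernoulli}(\mu)$, with win rate $\mu\in[a,1-a]$. Review gives the provider a binary assessment that is wrong with probability $\eta$, whatever the label and independently across items. Low effort has known cost and error $(c_L,\eta_L)$. For high effort, the principal knows only a rectangle $\Theta=[\underline c_H,\overline c_H]\times[\underline\eta_H,\overline\eta_H]$ containing them. The null is $\mu\le\mu_0$, power is required from $\mu_+=\mu_0+\delta$ upward, and

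$$0<\underline\eta_H\le\overline\eta_H<\eta_L<a<\mu_0<\mu_+<1-a. \tag{1}$$

In particular, both procedures have error below $1/2$.

Under a contract $d=(\pi,b,r)$, the provider submits $S\in\{0,1\}$ or refuses, written $S=\perp$. An independent audit $A\sim\mathrm{Bernoulli}(\pi)$, with $0<\pi\le1$, then reveals $Y$ at price $g$. A completed report earns $b+Ar\mathbf 1\{S=Y\}$, where $b\ge0$ and $r>0$. The principal sees the record $O=(S,A,AY)$.

Because $\eta<\mu<1-\eta$, either assessment is more likely right than wrong, so a participating provider maximizes payment by reporting it. Call a feasible contract *uniform* if it induces participation and the same effort throughout $\Theta$. Its error interval $[\underline\eta,\overline\eta]$ is $[\underline\eta_H,\overline\eta_H]$ for high effort and $\{\eta_L\}$ for low effort. Its largest expected expenditure per item is

$$\overline k(d)=g\pi+b+\pi r(1-\underline\eta). \tag{2}$$

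### 3.2 Validity, Power, and Cost

A *record law* is the distribution of $(S,A,AY)$ for any joint law of $(Y,S)$ and an independent audit. Its *win rate* is $\Pr(Y=1)$. A mixture of record laws is a record law with the corresponding average win rate. For any $\mu,\eta\in[0,1]$, let $p_{\mu,\eta}$ be the record law with win rate $\mu$, no refusals, and $\Pr(S\ne Y\mid Y)=\eta$. Write $\mathbb E_{\mu,\eta}$ for its expectation.

Fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$. A test $\phi(O_1,\dots,O_n)\in[0,1]$ is *valid* if $\mathbb E\phi\le\alpha$ whenever each record, given the earlier ones, follows a record law with win rate $\mu\in[a,\mu_0]$. This permits bias, refusals, and dependence on the past. The test is *powerful* if $\mathbb E\phi\ge1-\beta$ for independent records from $p_{\mu,\eta}$, at every point of

$$\mathcal R=[\mu_+,1-a]\times[\underline\eta,\overline\eta].$$

Let $n^\star(d)$ be the least sample size admitting a valid, powerful test. For a finite nonempty menu $\mathcal D$ of uniform contracts, let $\overline C^\star_{\mathcal D}$ be the least worst-case expected expenditure of such a test under a contract in $\mathcal D$.

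## 4 Evidence From Audited Reports

### 4.1 Constructing the Factor

Fix a uniform contract and put $p=p_{\mu_+,\overline\eta}$. Its support $\Omega$ consists of the six records without refusals, or the four audited ones when $\pi=1$. For $x\in[0,1]^2$, let $q_x$ be the record law with win rate $\mu_0$, no refusals, and $\Pr(S=1\mid Y=y)=x_y$. Define

$$H(x)=\sum_{o\in\Omega}p(o)\log\frac{p(o)}{q_x(o)},\qquad x^\star=\arg\min_{x\in(0,1)^2}H(x),\qquad q=q_{x^\star}. \tag{3}$$

The *factor* is $e=p/q$ on $\Omega$ and zero elsewhere. The *score* is $\ell=\log e$, and its mean at the design point is $J=J(d)=\mathbb E_p\ell=H(x^\star)$.

**Proposition 4.1** (Null expectation). *The minimizer in (3) exists and is unique, and $J>0$. Every record law $\nu$ with win rate at most $\mu_0$ satisfies $\mathbb E_\nu e\le1$.*

Appendix A.1 gives the proof.

### 4.2 Reversing the Reports

Let $O'$ be the record $O$ with its report reversed. Reversal does not change the win rate, so $\mathbb E_q e(O')\le1$. Since $q=p/e$, this says that $e(O')/e(O)$ has mean at most one under $p$. Reversal therefore cannot raise the expected score. Appendix A.2 extrapolates from this comparison to the whole alternative.

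**Proposition 4.2** (Evidence throughout the range). *For $\mu_+\le\mu\le1$ and $0\le\eta\le\overline\eta$,*

$$\mathbb E_{\mu,\eta}\ell\ \ge\ \frac{\mu-\mu_0}{\delta}\,J. \tag{4}$$

The original bound has $J$ on the right, so (4) is stronger whenever $\mu>\mu_+$.

### 4.3 Recovering the Prediction-Powered Form

The original proof relies on the following description of the factor (Anonymous, 2026, Proposition 4.1). Our proof does not use it. Since it explains the method, Appendix B.1 gives a short derivation, which identifies the predictions as conditional means under the closest null.

**Proposition 4.3** (Prediction-powered form). *Let $m_s=\Pr(Y=1\mid S=s)$ under the joint law defining $q$. For some $\lambda>0$,*

$$e(O)=1+\lambda\Big\{m_S+\frac A\pi(Y-m_S)-\mu_0\Big\}\quad\text{on }\Omega. \tag{5}$$

*If $\pi<1$, then $0<m_0<m_1<1$. If $\pi=1$, then $e$ is the Bernoulli likelihood ratio. Among nonnegative factors with mean at most one under every null record law, $e$ maximizes the expected logarithm under $p$, uniquely on $\Omega$.*

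## 5 Sample Size When Accuracy Is Uncertain

### 5.1 Uniform Power and Minimum Cost

Write $L=\log(1/\alpha)$ and $Z_n=\sum_{i=1}^n\ell(O_i)$, and let $\phi_n=\mathbf 1\{Z_n\ge L\}$. The four-corner sample size $N(d)$ is the least positive integer $n$ such that

$$\inf_{s>0}\{sL+n\psi(s)\}\le\log\beta,\qquad \psi(s)=\max_{\substack{\mu\in\{\mu_+,1-a\}\\ \eta\in\{\underline\eta,\overline\eta\}}}\log\mathbb E_{\mu,\eta}\exp(-s\ell). \tag{6}$$

The next statement is Theorem 5.1 of Anonymous (2026), together with the expansion of $N(d)$ from that paper's Appendix E.3. We prove it in Appendix A.3.

**Theorem 5.1** (Optimal testing over an accuracy range). *For every uniform contract $d$:*

*(i) $\mathbb E_{\mu,\eta}\ell\ge J(d)>0$ on $\mathcal R$.*

*(ii) The test $\phi_n$ is valid for every $n$, and powerful whenever $n$ satisfies (6).*

*(iii) $N(d)$ is finite. As $\alpha\downarrow0$ with all other inputs fixed,*

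$$n^\star(d)=\frac{L}{J(d)}+O(\sqrt L),\qquad N(d)=\frac{L}{J(d)}+O(\sqrt L). \tag{7}$$

*Moreover, every fixed finite nonempty menu of uniform contracts satisfies*

$$\overline C^\star_{\mathcal D}=L\min_{d\in\mathcal D}\frac{\overline k(d)}{J(d)}+O(\sqrt L). \tag{8}$$

Known technology and low effort are the case $\underline\eta=\overline\eta$. Neither they nor full auditing need a separate argument.

### 5.2 Allowing Asymmetric Errors

A judge may err more often on one label than on the other. Replacing reversal by the two constant reports handles this case, as Appendix B.2 shows.

**Proposition 5.2** (Asymmetric errors). *The bound (4) holds for binary reports with any error rates $\varepsilon_y=\Pr(S\ne Y\mid Y=y)\in[0,\overline\eta]$. Requiring power for all such pairs leaves the expansion of $n^\star(d)$ in (7) unchanged.*

## 6 Discussion

The difficult part of Theorem 5.1 is (i), because the score stays fixed while the distribution moves. Table 1 compares the two proofs of that part. The original studies the entries of the optimal factor and how the optimum varies with accuracy. Ours uses only that $e$ is valid and that $p/e$ is a null law.

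Table 1: Ingredients of the uniform evidence bound. Appendix numbers refer to Anonymous (2026).

| Step | Original proof | Present proof |
|---|---|---|
| Smaller error rates | Data processing, the implicit function theorem, and the derivative of the optimal divergence (E.2) | $\log z\le z-1$ for reversed reports |
| Larger win rates | Reduction of a joint minimization over both hypotheses (A.3), its optimality condition (A.5), and a slope calculation at zero error (E.2) | $\log z\le z-1$ at $\mu_0$ |
| Structure of the factor | The identity (5), and $0<m_0<m_1<1$ through an auxiliary concave problem (E.1) | Not needed |
| Full auditing | Separate case | Same argument |

The argument also explains why the guarantee holds. A null that permits arbitrary reporting is closed under corruption of the reports, so corruption cannot improve the expected score at the design point. Greater accuracy moves the record law in the opposite direction along the same line. We do not revisit the original paper's separate optimization of local contract costs.

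## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

All assumptions appear in Section 3, and every numbered result is proved below. No step depends on numerical computation or on a result of Anonymous (2026).

## SUPPLEMENTARY MATERIAL

Appendix A is the complete proof of the main theorem. Appendix B proves the two additional propositions, which that proof does not use.

## A PROOFS FOR VALIDITY, EVIDENCE, AND SAMPLE SIZE

### A.1 Proof of Proposition 4.1

For $o\in\Omega$, the probability $q_x(o)$ is affine in $x$ and positive on $(0,1)^2$. The four audited probabilities are positive multiples of $x_0$, $1-x_0$, $x_1$, and $1-x_1$. Hence $H$ is strictly convex and diverges at the boundary, so it has a unique minimizer. The laws $p$ and $q$ differ, since they give $\{AY=1\}$ probabilities $\pi\mu_+$ and $\pi\mu_0$. Thus $J>0$ and $\mathbb E_pe\ge1+\mathbb E_p\ell>1$.

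The affine function $F(x)=\sum_{o\in\Omega}q_x(o)e(o)$ satisfies

$$F(x^\star)=1,\qquad \nabla F=\sum_{o\in\Omega}\frac{p(o)}{q(o)}\nabla q_x(o)=-\nabla H(x^\star)=0.$$

Therefore $F\equiv1$ on $[0,1]^2$.

Now let $\nu$ have win rate at most $\mu_0$. Replacing refusals by report zero cannot decrease $e$, so we may assume there are none. Some mixture $(1-t)\nu+tp$ with $0\le t<1$ has win rate $\mu_0$ and is therefore one of the laws $q_x$. Then $(1-t)\mathbb E_\nu e+t\,\mathbb E_pe=1$, which gives $\mathbb E_\nu e\le1$. □

### A.2 Proof of Proposition 4.2

The function $G(\mu,\eta)=\mathbb E_{\mu,\eta}\ell$ is finite on $[0,1]^2$. It is affine in each argument separately, because the joint probabilities of $(Y,S)$ are.

Let $O'=(1-S,A,AY)$. Under $p$, its law is $p_{\mu_+,1-\overline\eta}$. Under $q$, it follows a record law with win rate $\mu_0$. Using $\log z\le z-1$, then $p/e=q$, then Proposition 4.1,

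$$G(\mu_+,1-\overline\eta)-G(\mu_+,\overline\eta)=\mathbb E_p\log\frac{e(O')}{e(O)}\le\mathbb E_p\frac{e(O')}{e(O)}-1=\mathbb E_q\,e(O')-1\le0. \tag{9}$$

Since $\overline\eta<1-\overline\eta$, the affine function $G(\mu_+,\cdot)$ is nonincreasing. Hence $G(\mu_+,\eta)\ge G(\mu_+,\overline\eta)=J$ for $\eta\le\overline\eta$.

Proposition 4.1 also gives $G(\mu_0,\eta)\le\mathbb E_{\mu_0,\eta}e-1\le0$. For $\mu\ge\mu_+$ and $\eta\le\overline\eta$, it follows that

$$G(\mu,\eta)=\frac{\mu-\mu_0}{\delta}\,G(\mu_+,\eta)-\frac{\mu-\mu_+}{\delta}\,G(\mu_0,\eta)\ge\frac{\mu-\mu_0}{\delta}\,J. \tag{10}$$

□

### A.3 Proof of Theorem 5.1

Part (i) follows from Propositions 4.1 and 4.2.

*Validity and power.* Under any null process, Proposition 4.1 gives $\mathbb E[e(O_i)\mid O_1,\dots,O_{i-1}]\le1$. The product $\Lambda=\prod_{i=1}^n e(O_i)=\exp Z_n$ thus has mean at most one, and Markov's inequality gives $\mathbb E\phi_n\le\alpha$.

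For $(\mu,\eta)\in\mathcal R$ and $s>0$, Markov's inequality also gives

$$\Pr_{\mu,\eta}(Z_n<L)\le\exp(sL)\,\{\mathbb E_{\mu,\eta}\exp(-s\ell)\}^n\le\exp\{sL+n\psi(s)\}. \tag{11}$$

The last step holds because a separately affine function on a rectangle is largest at a corner. Taking the infimum over $s$ proves (ii).

*Sample size.* Hoeffding's lemma (Hoeffding, 1963) states that a random variable $X$ confined to an interval of length $R$ satisfies $\log\mathbb E\exp(tX)\le t\,\mathbb EX+t^2R^2/8$ for every real $t$. Put $\kappa=(\max_\Omega\ell-\min_\Omega\ell)^2/8$. By (i) and $\mathbb E_p\ell=J$, for $s>0$,

$$\psi(s)\le-s(J-\kappa s),\qquad \log\mathbb E_p\exp(s\ell)\le s(J+\kappa s). \tag{12}$$

Let $\phi$ be any valid, powerful test on $n$ records. Independent sampling from $q$ is a null process, independent sampling from $p$ is an alternative, and $\Lambda$ is their likelihood ratio. Hölder's inequality and $0\le\phi\le1$ give

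$$(1-\beta)^{1+s}\le(\mathbb E_q[\phi\Lambda])^{1+s}\le(\mathbb E_q\phi)^s\,\mathbb E_q\Lambda^{1+s}\le\alpha^s\,\mathbb E_p\Lambda^s\le\exp\{-sL+ns(J+\kappa s)\}. \tag{13}$$

Take logarithms in (13), and substitute the first bound of (12) into (6). For every $s>0$ with $\kappa s<J$, we obtain

$$\frac{L+(1+1/s)\log(1-\beta)}{J+\kappa s}\ \le\ n^\star(d)\ \le\ N(d)\ \le\ \left\lceil\frac{L+(1/s)\log(1/\beta)}{J-\kappa s}\right\rceil. \tag{14}$$

In particular, $N(d)$ is finite. For large $L$, choose $s=L^{-1/2}$. Both ends of (14) are then $L/J+O(\sqrt L)$, proving (iii).

*Cost.* A study with contract $d$ and $n$ items has worst expected expenditure $n\overline k(d)$. Hence $\overline C^\star_{\mathcal D}=\min_{d\in\mathcal D}\overline k(d)n^\star(d)$. Applying (7) to each of the finitely many contracts gives (8). □

## B THE FORM OF THE FACTOR AND ASYMMETRIC ERRORS

### B.1 Proof of Proposition 4.3

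Let $C_{ys}=(1-\pi)e(s,0,0)+\pi e(s,1,y)$ be the mean factor given $Y=y$ and $S=s$. The coefficient of $x_y$ in $F$ is a positive multiple of $C_{y1}-C_{y0}$. Since $F\equiv1$, the value $C_{ys}$ does not depend on $s$ and averages to one at win rate $\mu_0$. Thus, for some $\lambda$,

$$C_{ys}=1+\lambda(y-\mu_0). \tag{15}$$

Because $1<\mathbb E_pe=1+\lambda\delta$, we have $\lambda>0$. If $\pi=1$, then (15) is (5). In that case $e=\mathbb E_q[e\mid Y]$, which is the likelihood ratio of the label alone.

Suppose $\pi<1$. Each $m_s$ lies in $(0,1)$ because $x^\star$ is interior. By (15),

$$e(s,0,0)=\frac{p(S=s)}{q(S=s)}=\mathbb E_q[e\mid S=s]=1+\lambda(m_s-\mu_0).$$

Solving (15) for $e(s,1,y)$ now gives (5). To order the predictions, use $p=qe$ to write

$$\frac{p(s,1,1)}{p(s,1,0)}=\frac{m_s}{1-m_s}\left\{1+\frac{\lambda}{\pi e(s,1,0)}\right\},\qquad e(s,1,0)=1-\lambda\mu_0-\lambda(1/\pi-1)m_s>0.$$

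The right side of the first identity is a strictly increasing function of $m_s$. Its left side is larger at $s=1$ than at $s=0$, because $\overline\eta<1/2$. Hence $m_0<m_1$.

Finally, any competing factor $f$ satisfies $\mathbb E_p\log(f/e)\le\mathbb E_p(f/e)-1=\mathbb E_qf-1\le0$. The first inequality is strict unless $f=e$ on $\Omega$. □

### B.2 Proof of Proposition 5.2

At win rate $\mu_+$, the expected score is affine in the two error rates. Write it as

$$J+u_0(\overline\eta-\varepsilon_0)+u_1(\overline\eta-\varepsilon_1).$$

The argument in (9) also applies when $O'$ overwrites the report with zero, or with one. The expected score is therefore at most $J$ at $(\varepsilon_0,\varepsilon_1)=(0,1)$ and $(1,0)$. With $\rho=\overline\eta/(1-\overline\eta)\in(0,1)$, these inequalities read $\rho u_0\le u_1$ and $\rho u_1\le u_0$. They imply $\rho^2u_y\le u_y$, so $u_0,u_1\ge0$.

The expected score at $\mu_+$ is thus at least $J$ on $[0,\overline\eta]^2$. It is nonpositive at $\mu_0$ by Proposition 4.1, and the extrapolation (10) gives (4).

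Hoeffding's lemma and the first inequality in (11) now show that the right end of (14) is a sufficient sample size for the enlarged alternative. The left end remains necessary because that alternative still contains $p$. □
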